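\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{algorithm}[proposition]{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{A Global Guarantee for the Majorization Penalty Method for SVM with a Relaxed Sparse Constraint on Log-Concave Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sparse constrained support vector machine maximizes the margin while at most $s$ samples are allowed to violate it. The problem is NP-hard, and the majorization penalty method of Lu and Li is only known to approach stationary points of a penalized version. We prove that on log-concave data every such point competes with the global optimum for a smaller budget. For $n$ samples with $m$ features, let $v(s_0)$ be the optimal value for budget $s_0$, let $\Delta=s_0+m\log n$, and let $s\ge C_0(\varepsilon)\Delta$. With probability at least $1-1/n$, for every penalty parameter $\rho$, every stationary point has penalized objective at most $\max\{v(s_0),\varepsilon\rho s/2\}$. This holds if each class is drawn from its own log-concave density. It also holds if all features are drawn from one log-concave density and the labels are adversarial, provided that each class has at least $2s+\Delta\log^2(n/\Delta)$ samples. One logarithm in the last condition is necessary. If moreover each class has more than $s_0$ samples and $v(s_0)$ is finite, the method with a doubling penalty finds a classifier with at most $(1+\varepsilon)s$ margin violations and at least $1-\varepsilon$ times the optimal margin for budget $s_0$. The number of iterations is polynomial in $n$ and in the ratio of the data diameter to that margin.

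\medskip
\noindent{\bf Keywords:} Support Vector Machine; Sparse Constraint; Majorization Penalty Method; Stationary Point; Log-Concave Distribution.
\end{abstract}

\section{Introduction}

Support vector machine (SVM) \cite{cv} classifies samples $x_1,\dots,x_n\in\R^m$ with labels $y_1,\dots,y_n\in\{-1,1\}$ by the sign of $\omega^Tx+b$. Write $z_i=1-y_i(\omega^Tx_i+b)$. Sample $i$ violates the margin if $z_i>0$, and it is misclassified if $z_i\ge1$. The hard-margin model minimizes $\frac12\|\omega\|^2$ and allows no violation. The soft-margin models solve
\begin{equation}\label{convex}
\min_{\omega,b}\ \frac12\|\omega\|^2+\rho\sum_{i=1}^n\max(z_i,0)^j,
\end{equation}
with $j=1$ for \texttt{L1-SVM} and $j=2$ for \texttt{L2-SVM}. They are convex, but a few wrong labels far from the hyperplane can dominate the sum.

One remedy is to charge each violation the same price, which gives the 0-1 loss. Wang et al.\ \cite{wang} studied this model through proximal stationary points. Zhang et al.\ developed a Newton-augmented Lagrangian method \cite{zxq1} and a duality theory for its local solutions \cite{zxq2}. Local optimality alone says little about the classifier. For instance, $(\omega,b)=(0,2)$ is a local minimizer of the 0-1 loss model on every data set. Santana et al.\ \cite{santana} computed global solutions by mixed-integer programming.

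Lu and Li \cite{luli} placed the count in a constraint instead. Their sparse constrained SVM (\texttt{SCSVM}) with budget $s$ is
\begin{equation}\label{scsvm}
v(s):=\min_{\omega,b}\Big\{\frac12\|\omega\|^2\ :\ \|z_+\|_0\le s\Big\},
\end{equation}
where $v(s)=\infty$ if there is no feasible point. They penalized the squared distance to the constraint set and proposed the majorization penalty method (\texttt{MPM}), which solves one linear system per iteration. They proved that nondegenerate accumulation points are stationary. The quality of these points was left open. Some assumption on the data is needed here, since the least feasible budget is NP-hard to approximate within any constant factor \cite{abss}.

Global guarantees are available for related problems with a restricted strong convexity property. Jain et al.\ \cite{jtk} showed that hard thresholding with an enlarged sparsity level competes with the optimum at the original level. Bhatia et al.\ \cite{bjk} analyzed the thresholding of residuals in robust regression. The hinge loss vanishes on well classified samples, so these analyses do not apply to \eqref{scsvm}.

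In learning theory, Awasthi et al.\ \cite{abl} obtained a constant-factor approximation of the least error for halfspaces through the origin under isotropic log-concave distributions. Their algorithm works in a shrinking sequence of bands around the current hyperplane. Diakonikolas et al.\ \cite{dkm} recently gave robust learners for multi-index models under log-concave distributions. Zheng \cite{zheng} obtained a constant factor for affine halfspaces under all log-concave distributions, by a reduction that uses a grid of centers. The closest result on stationary points is due to Diakonikolas et al.\ \cite{dktz}. For halfspaces through the origin and well-behaved isotropic distributions, they showed that stationary points of a sigmoid loss on the unit sphere are nearly optimal up to sign, when the width of the sigmoid matches the noise level. They also showed that convex losses cannot give a constant factor.

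Our starting point is that the sparse constraint chooses a band by itself, because it discards the $s$ largest violations. We combine this observation with two ideas mentioned above, the enlarged budget of \cite{jtk} and the localization of \cite{abl}. The difficulty is that we do not choose the band. It may have any width and may lie far in the tail of the distribution, and the two classes may enter it with very different weights.

{\bf Our Contribution.} Let $\Delta=s_0+m\log n$ and $s\ge C_0(\varepsilon)\Delta$. We consider log-concave features with adversarial labels, where each class has at least $2s+\Delta\log^2(n/\Delta)$ samples, and we consider two log-concave classes. In both cases we prove that, with high probability, every stationary point of the penalized problem has objective at most $\max\{v(s_0),\varepsilon\rho s/2\}$ (Theorem \ref{main}). If $0<v(s_0)<\infty$ and $\rho=2v(s_0)/(\varepsilon s)$, every stationary point therefore misclassifies at most $(1+\varepsilon)s$ samples, and its norm is no larger than that of a global solution for budget $s_0$. Nothing is assumed about the bias, the means or the covariances. We then turn \texttt{MPM} into an approximation algorithm for \eqref{scsvm}, with an iteration bound polynomial in $n$ and the diameter-to-margin ratio (Theorem \ref{algthm}). To our knowledge, these are the first global guarantees for stationary points of the penalized \texttt{SCSVM}. Constant-factor learners for adversarial labels were already known, with no condition on the class sizes \cite{zheng}. What is new is that the guarantee holds at all stationary points of an existing SVM model and controls the margin as well.

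Section 2 describes the penalized problem and its stationary points. Section 3 proves an inequality for the residual, which is the main step. Section 4 derives the guarantees. Section 5 compares the model with \eqref{convex} and examines the condition on the class sizes. Section 6 concludes.

{\bf Notation.} We write $t_+=\max(t,0)$. The Euclidean norm is $\|\cdot\|$, the number of nonzero entries is $\|\cdot\|_0$, and $\|\theta\|_H^2=\theta^TH\theta$. Logarithms are natural and $n\ge3$. The size of the smaller class is $n_{\min}$, and $R=\max_{i,j}\|x_i-x_j\|$. The letter $\sigma$ denotes a sign. A halfspace may be open or closed, and we count $\emptyset$ and $\R^m$ as halfspaces.

\section{Penalty Method for SVM with Sparse Constraint}

In this section the data are arbitrary. Let $\theta=(\omega,b)$, and let $\bar Q$ be the matrix with rows $y_i(x_i^T,1)$, so that $z=\boldsymbol 1_n-\bar Q\theta$. Let $S$ index $s$ largest entries of $z$, with ties broken in any way. Define the \emph{residual} $r\in\R^n$ by
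$$
r_i=0\quad(i\in S),\qquad r_i=(z_i)_+\quad(i\notin S).
$$
Then $z-r$ is a projection of $z$ onto $\Omega_s=\{z:\|z_+\|_0\le s\}$. The penalized problem of \cite{luli} is
\begin{equation}\label{pen}
\min_\theta\ F_\rho(\theta):=\frac12\|\omega\|^2+\frac\rho2\operatorname{dist}^2(z,\Omega_s)=\frac12\|\omega\|^2+\frac\rho2\|r\|^2 .
\end{equation}
Put
$$
G=(\omega,0)-\rho\bar Q^Tr,\qquad H=\operatorname{Diag}(1,\dots,1,0)+\rho\bar Q^T\bar Q\succ0 .
$$
We call $\theta$ \emph{stationary} if $G=0$ for some choice of $S$. Equivalently, $\theta$ minimizes the convex function
\begin{equation}\label{FS}
F_{\rho,S}:=\frac12\|\omega\|^2+\frac\rho2\sum_{i\notin S}(z_i)_+^2
\end{equation}
for such an $S$. Since $F_\rho\le F_{\rho,S}$ with equality at $\theta$, all local minimizers of \eqref{pen} are stationary.

Keeping the projection $z-r$ fixed gives the majorization
\begin{equation}\label{major}
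F_\rho(\theta')\le F_\rho(\theta)+\langle G,\theta'-\theta\rangle+\tfrac12\|\theta'-\theta\|_H^2 .
\end{equation}
\texttt{MPM} minimizes the right side, that is, $\theta^{k+1}=\theta^k-H^{-1}G^k$. To measure its progress, define
$$
\kappa=1+R\sqrt\rho,\qquad \delta=3n\kappa\,\|G\|_{H^{-1}}/\sqrt\rho .
$$
We call $\theta$ \emph{nearly stationary} if $F_\rho(\theta)\le\rho n/2$ and $\delta\le1/(2n)$. A stationary point is nearly stationary with $\delta=0$, because $F_{\rho,S}(0)\le\rho n/2$.

\begin{proposition}\label{descent}
From any initial point, every accumulation point of \texttt{MPM} is stationary. If $\theta^0=0$, one of the first $\lceil36n^5\kappa^2\rceil$ iterates is nearly stationary.
\end{proposition}

\begin{proof}
By \eqref{major}, $F_\rho(\theta^{k+1})\le F_\rho(\theta^k)-\frac12\|G^k\|_{H^{-1}}^2$, as in \cite{luli}. Hence $G^k\to0$. A convergent subsequence has a further subsequence with constant $S$. This $S$ indexes $s$ largest entries at the limit, and $G=0$ there. If $\theta^0=0$, all iterates have $F_\rho\le\rho n/2$, and one of the first $k$ iterates has $\|G\|^2_{H^{-1}}\le\rho n/k$. This gives the second claim.
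\end{proof}

Let $W_\sigma=\sum_{y_i=\sigma}r_i$ be the total residual of class $\sigma$. We will use stationarity in only three directions.

\begin{proposition}\label{three}
Let $\theta$ be nearly stationary. Then
\begin{itemize}
\item[(i)] $|W_+-W_-|\le\delta$;
\item[(ii)] $\big|2F_\rho(\theta)/\rho-\|r\|_1\big|\le\delta$;
\item[(iii)] if $V(x)=\langle\omega^*,x\rangle+b^*$ takes both signs on the samples, then
$$\sum_ir_iy_iV(x_i)\le\Big(\sqrt{2F_\rho(\theta)/\rho}+\delta\Big)\|\omega^*\|/\sqrt\rho .$$
\end{itemize}
\end{proposition}

\begin{proof}
For an affine function $g(x)=\langle\omega',x\rangle+b'$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{test}
\Big|\frac{\langle\omega,\omega'\rangle}\rho-\sum_ir_iy_ig(x_i)\Big|\le\frac{\delta}{3n\kappa}\Big(\frac{\|\omega'\|}{\sqrt\rho}+\sqrt n\max_i|g(x_i)|\Big).
\end{equation}
Taking $g=1$ proves (i).

For (ii), note that $\|\omega\|\le\sqrt{\rho n}$ and $\|r\|\le\sqrt n$. If $r\ne0$, take $g(x)=\omega^Tx+b$. Then $y_ig(x_i)=1-r_i$ whenever $r_i>0$. So the left side of \eqref{test} is the quantity in (ii), and $\max_i|g(x_i)|\le2\sqrt n+R\sqrt{\rho n}$. The right side is then at most $\delta$. If $r=0$, take $g(x)=\omega^T(x-x_1)$ instead.

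For (iii), take $g=V$ and use $|V(x_i)|\le R\|\omega^*\|$ and $\|\omega\|^2\le2F_\rho(\theta)$.
\end{proof}

\section{The Residual Inequality}

A density is log-concave if its logarithm is concave, with the value $-\infty$ allowed. Examples are all nondegenerate Gaussian densities and the uniform densities on convex bodies. We need one of the following assumptions.

\medskip
{\bf Assumption 1.} The samples $x_i$ are drawn independently from one log-concave density on $\R^m$. The labels are arbitrary and may be chosen after all samples are seen.

\medskip
{\bf Assumption 2.} The labels are fixed. The samples $x_i$ are independent, and each has a log-concave density that depends only on $y_i$.

\medskip
Under Assumption 1, let $N(B)$ be the number of samples in $B\subset\R^m$, let $\mu(B)=\E N(B)$, and put $N_\sigma=N$ and $\mu_\sigma=\mu$ for both signs. Under Assumption 2, let $N_\sigma(B)$ count only the samples with label $\sigma$, and let $\mu_\sigma=\E N_\sigma$.

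We recall three standard facts \cite{prekopa,borell,latala}. Let $\mu$ be a finite measure with a log-concave density. Let $B,B'$ be convex sets of positive measure, let $g\not\equiv0$ be affine, and let $\E_B$ denote the $\mu$-average over $B$. There are absolute constants $c,C>0$ such that for $0<\lambda<1$ and $t>0$,
\begin{align}
\mu\big((1-\lambda)B+\lambda B'\big)&\ge\mu(B)^{1-\lambda}\mu(B')^\lambda,\label{BM}\\
\mu\big(B\cap\{|g|\ge t\,\E_B|g|\}\big)&\le2e^{-ct}\mu(B),\label{tail}\\
\mu\big(B\cap\{|g|<t\,\E_B|g|\}\big)&\le Ct\,\mu(B).\label{small}
\end{align}
By \eqref{BM}, the function $t\mapsto\mu(B\cap\{g\ge t\})$ is log-concave.

\begin{proposition}\label{strip}
Let $t,a>0$. If $\mu(g>t)\ge a$, $\mu(g<-t)\ge a$ and $q=\mu(|g|\le t)$, then $\mu(|g|\le3t)\le q(3+2q/a)$.
\end{proposition}

\begin{proof}
The function $\Phi(u)=\mu(g\le u)$ is log-concave, so $\Phi(3t)\le\Phi(t)^2/\Phi(-t)$. Since $\Phi(t)=\Phi(-t)+q$, we get $\Phi(3t)-\Phi(t)\le q(1+q/a)$. The same argument applies to $-g$.
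\end{proof}

The next proposition contains all the probability in this paper. Its second part controls the total size of the extreme samples in a halfspace, which a bound on their number cannot do.

\begin{proposition}\label{sample}
Let Assumption 1 or 2 hold, let $m\le n$, and let $n$ exceed an absolute constant. There are an absolute constant $C$ and an event $\mathcal E$ of probability at least $1-1/n$ on which both pairs $(\mu,N)=(\mu_\sigma,N_\sigma)$ have the following properties.
\begin{itemize}
\item[(i)] For every intersection $B$ of at most four halfspaces,
$$N(B)\le2\mu(B)+Cm\log n,\qquad\mu(B)\le2N(B)+Cm\log n .$$
\item[(ii)] Let $J$ be a halfspace, $g$ an affine function, $\alpha<\beta$ and $q\ge m\log n$. If $\mu(J\cap\{g\ge\alpha\})\ge4q$ and $\mu(J\cap\{g>\beta\})\le q$, then
$$\int_J(g-\beta)_+\,dN\le Cq(\beta-\alpha).$$
\end{itemize}
Under Assumption 1, the event $\mathcal E$ does not depend on the labels.
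\end{proposition}

\begin{proof}
The sets in (i) have VC dimension $O(m)$. So (i) holds with probability at least $1-n^{-3}$ by the Vapnik--Chervonenkis inequalities for relative deviations \cite[Theorem 5.1]{bbl}.

Statement (ii) is affine invariant, so we may assume mean zero and identity covariance. Each one-dimensional marginal then has density at most one \cite[Lemma 5.5]{lv}, and a strip of width $w$ has $\mu$-measure at most $nw$. Let $\mathcal B$ be the ball of radius $n^3$ about the origin. By Markov's inequality $\mu(\R^m\setminus\mathcal B)\le n^{-4}$. Thus all samples counted by $N$ lie in $\mathcal B$ with probability at least $1-n^{-4}$.

Fix an $n^{-7}$-net of the unit sphere of size $n^{O(m)}$, and the grid $n^{-4}\mathbb Z\cap[-2n^3,2n^3]$. Take $u',w'$ in the net and $d',\alpha',\beta'$ in the grid, with $\alpha'<\beta'$. Put
$$J'=\{\langle u',x\rangle\le d'\},\qquad \Psi(t)=\mu(J'\cap\{\langle w',x\rangle\ge t\}).$$
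Suppose that $\Psi(\alpha')\ge2\Psi(\beta')$. Log-concavity gives $\Psi(\beta'+t(\beta'-\alpha'))\le2^{-t}\Psi(\beta')$ for $t\ge0$. For the samples counted by $N$, the independent variables $Y_i=1_{J'}(x_i)(\langle w',x_i\rangle-\beta')_+/(\beta'-\alpha')$ therefore satisfy
$$\sum_i(\E e^{Y_i/2}-1)\le\Psi(\beta')\int_0^\infty\tfrac12e^{t/2}2^{-t}\,dt\le3\Psi(\beta').$$
By the exponential Markov inequality and a union bound, with probability at least $1-n^{-3}$,
\begin{equation}\label{net}
\sum_iY_i\le6\Psi(\beta')+Cm\log n
\end{equation}
for all such choices.

Now take $J,g,\alpha,\beta,q$ as in (ii). If $g$ is constant, then $g\le\beta$ and the claim is trivial. Otherwise normalize $g(x)=\langle w,x\rangle$ with $\|w\|=1$. If $\beta>n^3$, the integral is zero. Replacing $\alpha$ by $\max(\alpha,-n^3)$ changes no set inside $\mathcal B$. So we may assume $|\alpha|,|\beta|\le n^3$, at a cost of at most $n^{-4}$ in the first hypothesis. The strip $\{\alpha\le g\le\beta\}$ has measure at least $2q$, hence $\beta-\alpha\ge1/n$. We may also take $J$ closed, and equal inside $\mathcal B$ to $\{\langle u,x\rangle\le d\}$ with $\|u\|=1$ and $|d|\le n^3$.

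Choose $u',w'$ within $n^{-7}$ of $u,w$. Choose grid points such that $d'-d$, $\alpha-\alpha'$ and $\beta'-\beta$ lie in $[n^{-4},2n^{-4}]$. Inside $\mathcal B$, the set $J'$ contains $J$ and exceeds it by at most a strip of width $3n^{-4}$. Therefore
$$\Psi(\alpha')\ge4q-n^{-4}\ge3q,\qquad\Psi(\beta')\le q+4n^{-3}\le3q/2.$$
So \eqref{net} applies, and the integral is at most $(\beta'-\alpha')\sum_iY_i+3n^{-3}\le Cq(\beta-\alpha)$.
\end{proof}

For an integer $s_0\ge0$, put $\Delta=s_0+m\log n$. We call the budgets $(s_0,s)$ \emph{$C_0$-admissible} if $C_0\Delta\le s\le n$ and, in the case of Assumption 1,
\begin{equation}\label{balance}
n_{\min}\ge2s+\Delta\log^2(n/\Delta).
\end{equation}
For large $C_0$, admissible budgets exist only if $m\le n$ and $n$ is large. Thus Proposition \ref{sample} applies whenever we need it.

We now prove the main inequality. It says that a classifier with at most $s_0$ violations satisfies the margin constraint on average, when the samples are weighted by the residual of $\theta$.

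\begin{theorem}\label{key}
For every $\varepsilon\in(0,1)$ there is $C_0=C_0(\varepsilon)\ge10/\varepsilon$ with the following property. Let Assumption 1 or 2 hold, let $\mathcal E$ occur, and let $(s_0,s)$ be $C_0$-admissible. Suppose that the residual of $\theta$ satisfies
\begin{equation}\label{hyp}
W:=\min(W_+,W_-)\ge\frac{\varepsilon s}3,\qquad\|r\|_1\le3W,\qquad\sum_{y_i=\sigma}r_i^2\le2W_\sigma\quad(\sigma=\pm).
\end{equation}
If $V$ is affine and $y_iV(x_i)\ge1$ for all but at most $s_0$ samples, then
$$\sum_ir_iy_iV(x_i)\ge\|r\|_1 .$$
\end{theorem}

\begin{proof}
Put $K=W/\Delta$ and $L=\log K$. The constants $c,C>0$ may change from line to line. They depend on $\varepsilon$ but not on $C_0$. By increasing $C_0$ we can make $K$ and $s/\Delta$ as large as needed. We pass between counts and measures by Proposition \ref{sample}(i).

Let $T=\{i:y_iV(x_i)<1\}$, so that $|T|\le\Delta$. We must show that
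$$
\mathrm{Gain}:=\sum_{i\notin T}r_i\big(y_iV(x_i)-1\big)\quad\text{is at least}\quad\mathrm{Loss}:=\sum_{i\in T}r_i\big(1-y_iV(x_i)\big).
$$
Write $U(x)=\omega^Tx+b$ and define
\begin{gather*}
Z_\sigma=1-\sigma U,\qquad B_\sigma=\{Z_\sigma>0,\ \sigma V\ge1\},\qquad M_\sigma=\mu_\sigma(B_\sigma),\\
A_\sigma=\{i\notin T:\ y_i=\sigma,\ r_i>0\}.
\end{gather*}
The set $B_\sigma$ is convex. For $i\in A_\sigma$ we have $x_i\in B_\sigma$ and $r_i=Z_\sigma(x_i)$. Conversely, every sample counted by $N_\sigma(B_\sigma)$ belongs to $A_\sigma\cup S\cup T$.

\medskip
\emph{Step 1. A lower bound on the gain.} By \eqref{hyp}, $\|r\|^2\le6W$. Hence
\begin{equation}\label{few}
\text{any $C\Delta$ samples have total residual at most }\sqrt{6C\Delta W}\le W/4 .
\end{equation}
So $\sum_{A_\sigma}r_i\ge3W/4$, and the Cauchy--Schwarz inequality gives $|A_\sigma|\ge W/11$. In particular $V$ is not constant. Since $s\le3W/\varepsilon$, we have $|A_\sigma|\le N_\sigma(B_\sigma)\le C|A_\sigma|$. Therefore
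\begin{equation}\label{mass}
|A_\sigma|\ge W/11,\qquad c|A_\sigma|\le M_\sigma\le C|A_\sigma| .
\end{equation}
Let $\E_\sigma$ be the $\mu_\sigma$-average over $B_\sigma$, and let $g$ be affine. By \eqref{small}, at most $CtM_\sigma+C\Delta$ samples in $A_\sigma$ have $|g|<t\,\E_\sigma|g|$. Taking $t$ to be a small constant gives
\begin{equation}\label{spread}
|g(x_i)|\ge c\,\E_\sigma|g|\quad\text{for at least $0.9|A_\sigma|$ indices }i\in A_\sigma .
\end{equation}

Put $\zeta_\sigma=\E_\sigma Z_\sigma$, $D_\sigma=\E_\sigma(\sigma V-1)>0$ and $D=D_++D_-$. By \eqref{spread}, $cM_\sigma\zeta_\sigma\le\|r\|_1\le3W$. For a reverse bound, delete from $A_\sigma$ the $C\Delta$ samples with largest residual. For every $t>0$, at most $2\mu_\sigma(B_\sigma\cap\{Z_\sigma>t\})$ of the remaining samples have $r_i>t$. Integrating over $t$ and using \eqref{few} gives $W/2\le2M_\sigma\zeta_\sigma$. Thus
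\begin{equation}\label{weight}
cW\le M_\sigma\zeta_\sigma\le CW,\qquad\zeta_\sigma\le C .
\end{equation}
Applying \eqref{spread} to both $Z_\sigma$ and $\sigma V-1$, we obtain
\begin{equation}\label{gain}
\mathrm{Gain}\ge c\sum_\sigma|A_\sigma|\zeta_\sigma D_\sigma\ge cWD=cK\Delta D .
\end{equation}

\medskip
\emph{Step 2. The largest residual.} Let $\tau=\max_ir_i$. Every $i\in S$ has $z_i\ge\tau$, and at least $s/3$ samples in $S\setminus T$ have the same label. After changing the signs of $y$, $U$ and $V$ if necessary, this label is $-1$. These samples lie in $B_-$, so
\begin{equation}\label{trim}
\mu_-(B_-\cap\{Z_-\ge\tau\})\ge\Delta .
\end{equation}
By \eqref{tail}, $\tau\le C\zeta_-\log(M_-/\Delta)$. If $\tau>2$, this and \eqref{weight} give $M_-/\Delta\le CK\log(M_-/\Delta)$. Hence
\begin{equation}\label{tau}
\log(M_-/\Delta)\le CL\quad\text{and}\quad\zeta_-\ge c\tau/L\qquad\text{if }\tau>2 .
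\end{equation}
Since $\zeta_-\le C$, we have $\tau\le CL$ in all cases.

\medskip
\emph{Step 3. The loss under Assumption 2.} We use Proposition \ref{sample}(ii) for class $\sigma$, with
$$J=\{Z_\sigma>0\},\qquad g=1-\sigma V,\qquad\alpha=-2D_\sigma,\qquad\beta=0 .$$
The samples of this class with $g>0$ belong to $T$, so $\mu_\sigma(g>0)\le q:=C\Delta$. By Markov's inequality on $B_\sigma$, $\mu_\sigma(J\cap\{g\ge\alpha\})\ge M_\sigma/2\ge4q$. It follows that $\mathrm{Loss}\le C\tau\Delta D\le CL\Delta D$. For large $K$ this is less than the bound in \eqref{gain}.

From now on Assumption 1 holds.

\medskip
\emph{Step 4. The size of $V$ on $B_\sigma$.} All samples with $|V|<1$ belong to $T$, so $\mu(|V|\le1)\le C\Delta$. Also $\mu(\sigma V>1)\ge M_\sigma\ge\Delta$. Proposition \ref{strip} gives $\mu(|V|\le3)\le C\Delta\le M_\sigma/2$. Hence $D_\sigma\ge1$.

We claim that
\begin{equation}\label{logM}
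\log(M_\sigma/\Delta)\le C\sqrt K\qquad(\sigma=\pm).
\end{equation}
If $\|r\|_1\ge n_{\min}/8$, then $K\ge\log^2(n/\Delta)/24$ by \eqref{balance}, and \eqref{logM} follows from $M_\sigma\le n$.

Suppose instead that $\|r\|_1<n_{\min}/8$. The number of samples with $z_i\ge1/2$ is at most $s+2\|r\|_1$, which is at most both $CW$ and $3n_{\min}/4$. These samples include all those with $|U|\le1/2$. Therefore
$$\mu(|U|\le1/2)\le CW,\qquad\mu(\sigma U>1/2)\ge c\,n_{\min}\ge cW .$$
Proposition \ref{strip} gives $\mu(|U|\le1)\le CW$. Each sample in $A_\sigma$ has $|U|\le1$ or $r_i>2$. So $|A_\sigma|\le CW$, and \eqref{logM} follows from \eqref{mass}.

By \eqref{tail} on $B_\sigma$, \eqref{logM} and $D\ge1$, there is $t_0$ with $1\le t_0\le C\sqrt K D$ such that
\begin{equation}\label{wedge}
\mu(U<1,\ V\ge t_0)<\Delta,\qquad\mu(U>-1,\ V\le-t_0)<\Delta .
\end{equation}

\medskip
\emph{Step 5. The size of $V$ where a wrong label can have positive residual.} A sample with label $\sigma$ and $r_i>0$ lies in $J_\sigma:=\{Z_\sigma\le\tau\}$. We show that for some $t_1$ with $t_0\le t_1\le CLt_0$,
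\begin{equation}\label{band}
\mu(J_\sigma\cap\{-\sigma V>t_1\})\le\Delta\qquad(\sigma=\pm).
\end{equation}
If $\tau\le2$, then $J_-\subset\{U\le1\}$ and $J_+\subset\{U\ge-1\}$. Both classes have positive residual, so $U\not\equiv\pm1$ and the sets $\{U=\pm1\}$ have measure zero. Thus \eqref{wedge} gives \eqref{band} with $t_1=t_0$.

Now let $\eta:=\tau-2>0$. By \eqref{trim}, \eqref{tail} and \eqref{tau}, both $\E_-|U-1|$ and $\zeta_-$ are at least $c\eta/L$. By \eqref{spread}, there is $\ell=c\eta/L\le\eta$ such that each of the inequalities
\begin{equation}\label{ell}
|U-1|\ge\ell,\qquad U\ge-1+\ell
\end{equation}
holds at $0.9|A_-|$ or more samples of $A_-$. We claim that
\begin{equation}\label{anchor}
\mu(-1<U\le1-\ell)\ge2\Delta .
\end{equation}

Suppose not. Then this strip contains at most $C\Delta$ samples, so at least $0.8|A_-|$ samples of $A_-$ have $U-1\ge\ell$. All samples of $A_-$ satisfy $-1<U\le1+\eta$, and so this set has measure at least $8\Delta$. Proposition \ref{sample}(ii) with $J=\{U>-1\}$, $g=1-U$, $\alpha=-\eta$, $\beta=\ell$ and $q=2\Delta$ gives
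$$\sum_{U(x_i)>-1}\big(1-U(x_i)-\ell\big)_+\le C\Delta\eta .$$
The last condition in \eqref{hyp} for $\sigma=-$ reads
$$\sum_{y_i=-1}r_i\big(U(x_i)-1\big)\le0 .$$
At least $0.8|A_-|$ terms of this sum are at least $2\ell$. At most $0.2|A_-|+|T|\le0.3|A_-|$ terms are negative, and these have $r_i\le2$ and $U(x_i)>-1$. So the sum is at least
$$1.6|A_-|\ell-2\big(0.3|A_-|\ell+C\Delta\eta\big)\ge\Delta\eta\,(cK/L-C)>0 .$$
This contradiction proves \eqref{anchor}.

Consider the convex sets
$$X_-=\{-1<U\le1-\ell,\ V>-t_0\},\qquad X_+=B_-\cap\{U\ge-1+\ell\}.$$
We have $\mu(X_-)\ge\Delta$ by \eqref{anchor} and \eqref{wedge}, and $\mu(X_+)\ge\Delta$ by \eqref{ell}. For both signs,
$$-\sigma U\le1-\ell\ \text{ and }\ -\sigma V\ge-t_0\ \text{ on }X_\sigma,\qquad-\sigma U\le1+\eta\ \text{ on }J_\sigma .$$
Put $\lambda=\ell/(2(\ell+\eta))\ge c/L$ and $t_1=2t_0/\lambda$. Then
$$(1-\lambda)X_\sigma+\lambda\big(J_\sigma\cap\{-\sigma V>t_1\}\big)\subset\{-\sigma U\le1-\ell/2,\ -\sigma V\ge t_0\}.$$
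The right side has measure less than $\Delta$ by \eqref{wedge}. Hence \eqref{BM} proves \eqref{band}.

\medskip
\emph{Step 6. The loss under Assumption 1.} The samples of $A_\sigma$ lie in $J_\sigma\cap B_\sigma$. Together with \eqref{wedge}, this gives $\mu(J_\sigma\cap\{\sigma V\le t_1\})\ge cW-\Delta\ge4\Delta$. By \eqref{band}, Proposition \ref{sample}(ii) applies with $J=J_\sigma$, $g=-\sigma V$, $\alpha=-t_1$, $\beta=t_1$ and $q=\Delta$. Therefore
$$\mathrm{Loss}\le\tau\big(|T|(1+t_1)+C\Delta t_1\big)\le CL^2\sqrt K\,\Delta D .$$
Since $L=\log K$, this is less than the bound in \eqref{gain} for large $K$.
\end{proof}

\section{Global Guarantee for the Majorization Penalty Method}

\subsection{Quality of Stationary Points}

\begin{theorem}\label{main}
Let Assumption 1 or 2 hold and let $\varepsilon\in(0,1)$. With probability at least $1-1/n$, the following holds for all $C_0(\varepsilon)$-admissible $(s_0,s)$, all $\rho>0$ and, under Assumption 1, all labels. Every stationary point $\theta$ of \eqref{pen} satisfies
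\begin{equation}\label{bound}
F_\rho(\theta)\le\max\Big\{v(s_0),\ \frac{\varepsilon\rho s}2\Big\}.
\end{equation}
In particular, with $\rho^*=2v(s_0)/(\varepsilon s)$, we have the following.
\begin{itemize}
\item[(i)] If $\rho\ge\rho^*$, then $\theta$ misclassifies at most $(1+\varepsilon)s$ samples.
\item[(ii)] If $\rho\le\rho^*$, then $\frac12\|\omega\|^2\le v(s_0)$.
\end{itemize}
For nearly stationary points, \eqref{bound} holds with $v(s_0)/(1-2\delta)^2$ in place of $v(s_0)$.
\end{theorem}

\begin{proof}
We work on the event $\mathcal E$. Let $\theta$ be nearly stationary and put $a=\sqrt{2F_\rho(\theta)/\rho}$. We may assume that $a^2>\varepsilon s\ge10$ and $v(s_0)<\infty$.

We first check \eqref{hyp}. By Proposition \ref{three}(i) and (ii),
$$W\ge\varepsilon s/2-\delta\ge\varepsilon s/3\ge1,\qquad\|r\|_1\le2W+\delta\le3W .$$
Moreover $\|r\|^2\le a^2\le2W_\sigma+2\delta$, and $\sum_{y_i=-\sigma}r_i^2\ge W^2/n\ge2\delta$. Subtracting gives $\sum_{y_i=\sigma}r_i^2\le2W_\sigma$.

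By this inequality and the Cauchy--Schwarz inequality, each class has at least $W/2>s_0$ samples. Let $(\omega^*,b^*)$ be feasible for budget $s_0$. Then $V(x)=\langle\omega^*,x\rangle+b^*$ takes both signs on the samples. Theorem \ref{key} and Proposition \ref{three} give
$$a^2-\delta\le\|r\|_1\le\sum_ir_iy_iV(x_i)\le(a+\delta)\|\omega^*\|/\sqrt\rho .$$
Since $a\ge1$, we get $\|\omega^*\|/\sqrt\rho\ge a-2\delta\ge(1-2\delta)a$. That is, $(1-2\delta)^2F_\rho(\theta)\le\frac12\|\omega^*\|^2$. This proves the last claim, and $\delta=0$ gives \eqref{bound}.

A misclassified sample outside $S$ has $r_i\ge1$. The number of such samples is at most $\|r\|^2\le2F_\rho(\theta)/\rho$, which proves (i). Claim (ii) follows from $\frac12\|\omega\|^2\le F_\rho(\theta)$.
\end{proof}

By Proposition \ref{descent}, the theorem covers every accumulation point of \texttt{MPM} from every initial point. It also covers any other method that finds a stationary point of \eqref{pen}.

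\begin{remark}
Theorem \ref{key} does not involve the regularizer. Replace $\frac12\|\omega\|^2$ in \eqref{scsvm} and \eqref{pen} by a convex function $f\ge0$ with $f(0)=0$, such as $\|\omega\|_1$. Stationarity then means $W_+=W_-$ and $\rho\sum_ir_iy_ix_i\in\partial f(\omega)$. The subgradient inequality at $0$ gives $f(\omega)+\rho\|r\|^2\le\rho\|r\|_1$. If $\|r\|_1\ge\varepsilon s$, then \eqref{hyp} holds, and the subgradient inequality at a point $\omega^*$ feasible for budget $s_0$ gives $f(\omega^*)\ge f(\omega)+\rho\|r\|^2$. Under the hypotheses of Theorem \ref{main}, every stationary point thus satisfies $F_\rho(\theta)\le\max\{v(s_0),\varepsilon\rho s\}$.
\end{remark}

\subsection{Solving Problem (\ref{scsvm})}

The value $\rho^*$ is unknown, and a stationary point of \eqref{pen} may have many small violations. Doubling $\rho$ and rescaling the output remove both difficulties.

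\begin{algorithm}\label{alg}
(\texttt{MPM} with a doubling penalty)
\begin{itemize}
\item[S1] Given the data, the budget $s$ and $\varepsilon\in(0,1)$, set $\rho=1/(nR^2)$.
\item[S2] Run \texttt{MPM} from $\theta^0=0$ until the iterate $\theta$ is nearly stationary.
\item[S3] If $F_\rho(\theta)\le\varepsilon^3\rho s/8$, return $\theta/(1-\varepsilon/2)$. Otherwise double $\rho$ and go to S2.
\end{itemize}
\end{algorithm}

The test in S2 is computable, since $\|G^k\|_{H^{-1}}=\|\theta^{k+1}-\theta^k\|_H$. The algorithm uses neither $s_0$ nor any information about the densities.

\begin{theorem}\label{algthm}
Let Assumption 1 or 2 hold. With probability at least $1-1/n$, the following holds whenever $(s_0,s)$ is $C_0(\varepsilon^3/8)$-admissible, $n_{\min}>s_0$ and $v(s_0)<\infty$. Algorithm \ref{alg} stops after
$$O\big(n^5(\log n+R^2v(s_0))\big)$$
iterations of \texttt{MPM} in total, and its output satisfies
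$$\|z_+\|_0\le(1+\varepsilon)s,\qquad\frac12\|\omega\|^2\le\frac{v(s_0)}{(1-\varepsilon)^2}.$$
\end{theorem}

\begin{proof}
Let $\bar v=v(s_0)/(1-1/n)^2$. By Theorem \ref{main}, every point produced in S2 satisfies
\begin{equation}\label{round}
F_\rho(\theta)\le\max\{\bar v,\ \varepsilon^3\rho s/16\}.
\end{equation}
We claim that $\varepsilon^3\rho s/16\le\bar v$ for every $\rho$ that is used. Since $n_{\min}>s_0$, a point feasible for budget $s_0$ satisfies the margin constraints of two samples with opposite labels. Hence $v(s_0)\ge2/R^2$, and the claim holds initially. If the test in S3 fails at $\rho$, then \eqref{round} gives $\bar v>\varepsilon^3\rho s/8$. This is the claim for $2\rho$.

Since $\varepsilon^3s/8\ge10$, the claim implies $\rho\le\bar v/5\le v(s_0)$. So there are at most $1+\log_2(nR^2v(s_0))$ rounds, and the values of $\rho$ sum to at most $2v(s_0)$. Proposition \ref{descent} and $\kappa^2\le2+2R^2\rho$ give the iteration bound.

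In the last round $F_\rho(\theta)\le\bar v$, by \eqref{round} and the claim. As $1/n\le\varepsilon/2$, the rescaled point has $\frac12\|\omega\|^2\le v(s_0)/(1-\varepsilon/2)^4\le v(s_0)/(1-\varepsilon)^2$. The test in S3 gives $\|r\|^2\le\varepsilon^3s/4$, so at most $\varepsilon s$ samples have $r_i>\varepsilon/2$. All other samples outside $S$ satisfy the margin constraint after rescaling.
\end{proof}

\section{Examples and Comparison}

Both examples satisfy Assumption 1 with $m=1$. We sort the samples so that $x_1<\dots<x_n$. The first $p$ and the last $s_0$ samples receive the label $-1$, and all others receive $+1$. Then $v(s_0)<\infty$. As before, $U(x)=\omega x+b$.

\subsection{Comparison with \texttt{L1-SVM} and \texttt{L2-SVM}}

\begin{proposition}
Let the samples be uniform on $[0,1]$. Let $\log n\le s_0=o(n)$ and $p=\lfloor\sqrt{s_0n}/60\rfloor$. With probability tending to one, the following statements hold.
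\begin{itemize}
\item[(i)] For $s=\lceil C_0(1/2)\Delta\rceil$ and all $\rho\ge4v(s_0)/s$, every stationary point of \eqref{pen} misclassifies $O(s_0)$ samples.
\item[(ii)] For $j=1,2$ and all $\rho>0$, every solution of \eqref{convex} misclassifies at least $p$ samples.
\end{itemize}
\end{proposition}

\begin{proof}
We have $\Delta\le2s_0$ and $p/\Delta\ge c\sqrt{n/\Delta}$. So \eqref{balance} holds for large $n$, and (i) follows from Theorem \ref{main}.

With probability tending to one, $x_{41p}\le82p/n\le1/4$ and $x_{n-s_0}\ge3/4$. The point $(\omega,b)=(0,1)$ has total loss at most $4(p+s_0)\le8p$. Hence a solution of \eqref{convex} also has total loss at most $8p$. Suppose that it misclassifies fewer than $p$ samples. Then it is correct on one of the first $p$ samples and on one of the next $p$. So $U(x)=\omega(x-\bar x)$ with $\omega>0$ and $0\le\bar x\le1/4$.

Each of the last $s_0$ samples has loss at least $\omega/2$, which gives $\omega\le16p/s_0$. For $p<i\le41p$ we then have $U(x_i)\le1312p^2/(s_0n)\le1/2$. These $40p$ samples have total loss at least $10p$, a contradiction.
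\end{proof}

\subsection{The Condition on the Class Sizes}

\begin{proposition}
Let the samples be standard exponential. Let $s_0=\lceil\sqrt n\rceil$ and $p=\lfloor s_0\log n/4\rfloor$. With probability tending to one, for all $s\le p/2$ and all $\rho>0$, problem \eqref{pen} has a stationary point that misclassifies at least $p$ samples.
\end{proposition}

\begin{proof}
Let $S=\{1,\dots,s\}$ and $l=n-\lceil n^{2/3}\rceil$. With probability tending to one,
$$x_p=o(1),\qquad x_l=(1/3+o(1))\log n,\qquad x_{n-s_0}=(1/2+o(1))\log n,$$
and the positive samples have mean at most $1+o(1)$. The negative samples outside $S$ then have mean at least $2-o(1)$.

Let $\theta$ minimize the coercive convex function $F_{\rho,S}$ in \eqref{FS}. At the best point with $\omega=0$, the residual outside $S$ is constant within each class, and the two classes have the same positive total residual. The comparison of the means shows that the derivative in $\omega$ is positive there. By convexity, $\theta$ has $\omega<0$.

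Comparison with $(0,1)$ gives $\sum_{i\notin S}(z_i)_+^2\le(4+o(1))p$. The samples with $s<i\le p$ have $z_i\ge1+U(x_p)$, so $U(x_p)\le2$. The samples with $l\le i\le n-s_0$ have $z_i\ge1-U(x_l)$, and their number is $(1-o(1))n^{2/3}$. Since $p=o(n^{2/3})$, we get $U(x_l)\ge1-o(1)$. By linearity,
$$U(x_{n-s_0})=U(x_l)-(1/2+o(1))\big(U(x_p)-U(x_l)\big)>0 .$$
Thus the positive samples have $z_i<1$, and the first $p$ samples have $z_i>1$. Among the negative samples, $z_i$ decreases with $i$. So $S$ indexes the $s$ largest entries of $z$, and $\theta$ is stationary.
\end{proof}

In this example $n_{\min}=(1/2+o(1))\Delta\log(n/\Delta)$, and $p/s\to\infty$ for $s=\lceil C_0\Delta\rceil$. Theorem \ref{main} would therefore be false if the last term of \eqref{balance} were replaced by $\frac13\Delta\log(n/\Delta)$.

\section{Conclusions}

For log-concave data and admissible budgets, every stationary point of the penalized \texttt{SCSVM} has objective at most $\max\{v(s_0),\varepsilon\rho s/2\}$ with high probability. As a result, \texttt{MPM} with a doubling penalty limits the number of violations to $(1+\varepsilon)s$ and nearly attains the best margin for budget $s_0$. On data covered by this result, \texttt{L1-SVM} and \texttt{L2-SVM} can misclassify on the order of $\sqrt{s_0n}$ samples.

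The comparison is with a smaller budget, so we do not claim that \texttt{MPM} solves \eqref{scsvm} exactly. The constant $C_0(\varepsilon)$ and the iteration bound have not been optimized. The analysis assumes that the linear systems are solved exactly and that the features are not corrupted. It remains open whether a single logarithm suffices in \eqref{balance}.

\begin{thebibliography}{99}

\bibitem{abss} S. Arora, L. Babai, J. Stern and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{J. Comput. System Sci.}, 54:317--331, 1997.

\bibitem{abl} P. Awasthi, M. F. Balcan and P. M. Long. The power of localization for efficiently learning linear separators with noise. \emph{J. ACM}, 63(6), 2017.

\bibitem{bjk} K. Bhatia, P. Jain and P. Kar. Robust regression via hard thresholding. In \emph{NIPS}, 2015.

\bibitem{borell} C. Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.}, 12:239--252, 1974.

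\bibitem{bbl} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 9:323--375, 2005.

\bibitem{cv} C. Cortes and V. Vapnik. Support-vector networks. \emph{Machine Learning}, 20:273--297, 1995.

\bibitem{dkm} I. Diakonikolas, D. M. Kane and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.

\bibitem{dktz} I. Diakonikolas, V. Kontonis, C. Tzamos and N. Zarifis. Non-convex SGD learns halfspaces with adversarial label noise. arXiv:2006.06742, 2020.

\bibitem{jtk} P. Jain, A. Tewari and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In \emph{NIPS}, 2014.

\bibitem{latala} R. Lata{\l}a. On the equivalence between geometric and arithmetic means for log-concave measures. In \emph{Convex Geometric Analysis}, MSRI Publ. 34, pages 123--127, 1999.

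\bibitem{lv} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30:307--358, 2007.

\bibitem{luli} S. Lu and Q. Li. A majorization penalty method for SVM with sparse constraint. arXiv:2105.07121, 2021.

\bibitem{prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

\bibitem{santana} \'I. Santana, B. Serrano, M. Schiffer and T. Vidal. Support vector machines with the hard-margin loss: optimal training via combinatorial Benders' cuts. arXiv:2207.07690, 2022.

\bibitem{wang} H. Wang, Y. Shao, S. Zhou, C. Zhang and N. Xiu. Support vector machine classifier via $L_{0/1}$ soft-margin loss. arXiv:1912.07418, 2019.

\bibitem{zxq1} P. Zhang, N. Xiu and H.-D. Qi. Sparse SVM with hard-margin loss: a Newton-augmented Lagrangian method in reduced dimensions. arXiv:2307.16281, 2023.

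\bibitem{zxq2} P. Zhang, N. Xiu and H.-D. Qi. Local duality for sparse support vector machines. arXiv:2601.20170, 2026.

\bibitem{zheng} Z. Zheng. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344, 2026.

\end{thebibliography}

\end{document}
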